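\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hr}{\leq_{\mathrm{hr}}}
\newcommand{\rh}{\leq_{\mathrm{rh}}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\cE}{\mathcal{E}}

\title{A sharp quantitative characterization of the hazard rate and reversed hazard rate orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be real random variables with survival functions $\bar F,\bar G$ and densities $f,g$ with respect to a $\sigma$-finite measure $\mu$. Sang\"uesa showed that $X\hr Y$ exactly when $\delta=\int(g\bar F-f\bar G)^+d\mu$ vanishes. We determine what every other value of $\delta$ says about the distance to the order. If $D$ is the least total variation change, summed over the two laws, that makes the pair ordered, then $D^2\leq\delta\leq 2D-D^2$, and all values allowed by these inequalities occur. We construct a nearest ordered pair, in which only $X$ is changed, and give an exact formula for $D$. The first inequality extends to every finite acyclic system of hazard rate constraints, with a sharp constant that depends only on the length of the longest chain and is smaller than $2$. Reflected statements hold for the reversed hazard rate order. We deduce error bounds for the bivariate characterization, for sums of independent IFR variables, and for random sums when one sequence of partial sums increases in the hazard rate order.
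\end{abstract}

\noindent 2020 Mathematics Subject Classification: 60E15; 62N05; 60G50.

\medskip
\noindent{\it Keywords and phrases}: Hazard rate order; Reversed hazard rate order; Total variation distance; Stability; Bivariate characterization; Random sum

\section{Introduction}

The hazard rate order $\hr$ and the reversed hazard rate order $\rh$ are standard tools for comparing lifetimes and risks (see M\"uller and Stoyan \cite{mustst} and Shaked and Shanthikumar \cite{shshst}). They are usually verified through a pointwise inequality between hazard rates. This criterion is classical for absolutely continuous and for integer-valued variables. Sang\"uesa \cite[Theorem 2.2]{sang} proved it for densities with respect to any common dominating measure $\mu$:
\begin{equation}\label{known}
X\hr Y\iff f\bar G\geq g\bar F\ \ \mu\text{ a.e.},\qquad X\rh Y\iff fG\leq gF\ \ \mu\text{ a.e.}
\end{equation}
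D\"umbgen and M\"osching \cite{dumo} treat the likelihood ratio order in the same generality. Under smoothness and moment assumptions, Bu and Cai \cite{buca} characterize $\hr$ through the moment matrices of $f\bar G-g\bar F$. These characterizations decide whether an order holds. Our purpose is to find how much of the order survives when the inequalities in (\ref{known}) fail.

For the usual stochastic order, \'Alvarez-Esteban et al.\ \cite{alva} showed that the least contamination level compatible with the order is $\sup_x(G(x)-F(x))$. For the hazard rate order, the closest work we know is statistical. Ordered estimators are constructed in \cite{dyko,rosa,muke,arno}, and Tang, Wang and Tebbs \cite{tang} measure departures from the order by the $L^p$ distance between an ordinal dominance curve and its least star-shaped majorant. Closeness of distribution functions does not control the total variation distance to the order (Example \ref{exsec}), and we have not found that distance computed, or bounded in terms of (\ref{known}), in the literature.

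We make three contributions. First, for an arbitrary pair of real random variables, we compute the total variation distance to the set of ordered pairs and give the best possible bounds, in both directions, between this distance and the integrated violation of (\ref{known}) (Theorem \ref{tpair}). The characterization (\ref{known}) is the case in which both quantities vanish, and it is not used in the proof. Second, we show that any finite acyclic system of hazard rate constraints can be enforced simultaneously, with a sharp constant that is bounded independently of the number of variables (Theorem \ref{tdag}). Third, we obtain versions with error terms of the applications given in \cite{sang}.

Section \ref{semain} contains the two theorems, their proofs and some examples. The bivariate characterization is considered in Section \ref{sebiv}, sums in Section \ref{sesum}, and random sums in Section \ref{seran}.

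\section{Main result}\label{semain}

Let $X$ and $Y$ be real random variables with laws $P_X,P_Y$, distribution functions $F,G$ and survival functions $\bar F=1-F$, $\bar G=1-G$. Let $f,g$ be Borel densities with respect to a $\sigma$-finite measure $\mu$. This is no restriction, as we may take $\mu=P_X+P_Y$. The words increasing and decreasing are meant in the weak sense. Recall that $X\hr Y$ if $\bar G(y)\bar F(x)\geq\bar G(x)\bar F(y)$ for all $x\leq y$, and that $X\rh Y$ if $G(y)F(x)\geq G(x)F(y)$ for all $x\leq y$. We write $\tv(X,Y)=\sup_B|P_X(B)-P_Y(B)|$.

\begin{defn}
The defect of the pair $(X,Y)$ and its distance to the hazard rate order are, respectively,
\begin{align*}
\delta(X,Y)&=\int(g\bar F-f\bar G)^+\,d\mu,\\
D(X,Y)&=\inf\{\tv(X,X')+\tv(Y,Y'):\ X'\hr Y'\}.
\end{align*}
\end{defn}

The defect is the positive variation of $\bar F\,dG-\bar G\,dF$, so it does not depend on $\mu$. Since $\hr$ is reflexive and implies the usual stochastic order,
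\begin{equation}\label{trivial}
\sup_x(\bar F(x)-\bar G(x))\leq D(X,Y)\leq\tv(X,Y).
\end{equation}
Let $\Lambda(dy)=dG(y)/P(Y\geq y)$ be the hazard measure of $Y$, and let $\Lambda^c$ be its non-atomic part. For a Borel set $B$, define the $[0,1]$-valued functions
\[
\pi_B(x)=e^{-\Lambda^c(B\cap(x,\infty))}\prod_{y\in B,\ y>x}\bigl(1-\Lambda(\{y\})\bigr),\qquad \psi_B(x)=1_{B^c}(x)\,\pi_B(x).
\]

\begin{thm}\label{tpair}
Let $X$ and $Y$ be real random variables, and write $D=D(X,Y)$ and $\delta=\delta(X,Y)$.
\begin{enumerate}[(a)]
\item We have
\begin{equation}\label{lens}
D^2\leq\delta\leq 2D-D^2.
\end{equation}
Every point $(D,\delta)\in[0,1]^2$ satisfying (\ref{lens}) is attained by some pair.
\item There exists $X^\star\hr Y$ with $\tv(X,X^\star)=D$ and $P_{X^\star}\leq P_X+P_Y$.
\item With the maximum taken over all Borel sets $B$,
\[
D=\max_B\,\bigl(E\psi_B(X)-E\psi_B(Y)\bigr).
\]
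\end{enumerate}
\end{thm}

By (a), $\delta=0$ if and only if $D=0$. By (b), this happens if and only if $X\hr Y$. We thus recover the first equivalence in (\ref{known}).

We next consider several constraints at once. Let $(V,\cE)$ be a finite directed graph without directed cycles, such as the covering graph of a finite partial order. For $i\in V$, let $\cE_i$ be the set of edges that lie on a directed path starting at $i$, and let $n_i$ be the largest number of edges in such a path.

\begin{thm}\label{tdag}
Let $(V,\cE)$ be a finite directed acyclic graph and let $X_i$, $i\in V$, be real random variables. There exist $X_i^\star$, $i\in V$, such that $X_j^\star\hr X_k^\star$ for every $(j,k)\in\cE$ and
\begin{equation}\label{dag}
\tv(X_i,X_i^\star)^2\leq\frac{2n_i}{n_i+1}\sum_{(j,k)\in\cE_i}\delta(X_j,X_k),\qquad i\in V.
\end{equation}
In particular, any real random variables $X_0,\dots,X_n$ satisfy
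\begin{equation}\label{chain}
D(X_0,X_n)^2\leq\frac{2n}{n+1}\sum_{j=0}^{n-1}\delta(X_j,X_{j+1}).
\end{equation}
For every $n\geq1$ and every value of $D(X_0,X_n)$ in $(0,1]$, equality can hold in (\ref{chain}). Hence the constant $2n/(n+1)$ cannot be lowered for any $n\geq 1$.
\end{thm}

Applying Theorem \ref{tpair} link by link would give $\bigl(\sum_j\delta(X_j,X_{j+1})^{1/2}\bigr)^2$ on the right of (\ref{chain}). For equal defects, this amounts to the constant $n$ in place of $2n/(n+1)$.

We begin the proofs with two elementary lemmas. The first is a well-known reformulation of the order, familiar from the estimation literature cited above. We write $a\wedge b=\min(a,b)$.

\begin{lem}\label{lmin}
If $\bar F=r\bar G$ for a decreasing $r:\R\to[0,1]$, then $X\hr Y$. Conversely, if $X\hr Y$, then $X$ has the law of $Y\wedge Z$ for some $Z$ independent of $Y$ with values in $(-\infty,\infty]$.
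\end{lem}

\begin{proof}
The first assertion follows from the definition. If $X\hr Y$, set $r=\bar F/\bar G$ where $\bar G>0$, and $r=0$ elsewhere. As $\bar F\leq\bar G$, we have $\bar F=r\bar G$. The function $r$ is decreasing and right-continuous, and tends to $1$ at $-\infty$. Take $Z$ with $P(Z>x)=r(x)$.
\end{proof}

To deal with atoms we use the quantile transformation. Given finitely many laws, let $\mu$ be their average, let $H$ be its distribution function, and put $q(t)=\inf\{x:H(x)\geq t\}$ for $0<t<1$. Then $q$ maps Lebesgue measure to $\mu$, and $q(t)\leq x$ if and only if $t\leq H(x)$. For an atom $x$ of $\mu$, we have $q=x$ on the interval $I_x=(H(x^-),H(x))$. For all but countably many $t$ outside these intervals, $q(t)$ is not an atom and $H(q(t))=t$.

\begin{lem}\label{llift}
Let $X,Y$ have densities $f,g$ with respect to this $\mu$. Put $\varphi=f\circ q$, $\gamma=g\circ q$, $u(t)=\int_t^1\varphi$ and $v(t)=\int_t^1\gamma$. Then $\bar F=u\circ H$, $\bar G=v\circ H$ and
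\[
\delta(X,Y)=\int_0^1(\gamma u-\varphi v)^+\,dt.
\]
\end{lem}

\begin{proof}
The first two identities are changes of variables. On $I_x$ the functions $\varphi$ and $\gamma$ are constant, so $\gamma u-\varphi v$ has derivative $-\gamma\varphi+\varphi\gamma=0$. It therefore equals its limit at the right endpoint, which is $g(x)\bar F(x)-f(x)\bar G(x)$. Outside the intervals $I_x$ we have $H(q(t))=t$ a.e. Hence $\gamma u-\varphi v=(g\bar F-f\bar G)\circ q$ a.e.\ on $(0,1)$, and the result follows.
\end{proof}

\noindent{\bf Construction of the ordered family.} In the setting of Theorem \ref{tdag}, let $\mu$ be the average of the laws of the $X_i$, and let $f_i$ be their densities. Put $\varphi_i=f_i\circ q$ and $u_i(t)=\int_t^1\varphi_i$. Moving from left to right, we keep the density $\varphi_i$, add as little as the constraints require, and stop when the total mass reaches one.

Precisely, by induction on $n_i$ we define $\tau_i\in(0,1]$ and a probability density $p_i$ on $(0,1)$ such that $w_i(t)=\int_t^1p_i$ is positive exactly on $[0,\tau_i)$. If $n_i=0$, put $\omega_i=1$ and $\eta_i=0$. Otherwise put
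\[
\omega_i=\min_{j:(i,j)\in\cE}\tau_j,\qquad \eta_i=\max_{j:(i,j)\in\cE}\frac{p_j}{w_j}\quad\text{on }(0,\omega_i).
\]
The function $\eta_i$ is integrable on compact subintervals of $[0,\omega_i)$. The right side of the equation
\[
w'=-\max(\varphi_i,\eta_iw),\qquad w(0)=1,
\]
is Lipschitz in $w$ with constant $\eta_i(t)$. By Carath\'eodory's theorem, there is a unique locally absolutely continuous solution on $[0,\omega_i)$. It is decreasing, and we set $\tau_i=\sup\{t<\omega_i:w(t)>0\}$.

If $(i,j)\in\cE$, then $-w'/w\geq p_j/w_j$ a.e.\ on $(0,\tau_i)$. Thus $w/w_j$ decreases there, and $w\leq w_j$. We claim that $w(t)\to0$ as $t\uparrow\tau_i$. If $\tau_i<\omega_i$, this holds by continuity. If $\tau_i=\omega_i$, it follows from $w\leq w_j$ with $\tau_j=\omega_i$, or from $w=u_i$ when $n_i=0$. Therefore
\[
p_i=\max(\varphi_i,\eta_iw)\ \text{ on }(0,\tau_i),\qquad p_i=0\ \text{ on }[\tau_i,1)
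\]
defines a probability density, and $w_i=w$ on $[0,\tau_i)$. This completes the induction.

Let $X_i^\star=q(U_i)$, where $U_i$ has density $p_i$. Its survival function is $w_i\circ H$. For $(i,j)\in\cE$ we have $w_i=rw_j$, where $r=w_i/w_j$ on $[0,\tau_i)$ and $r=0$ on $[\tau_i,1]$. As $r\circ H$ is decreasing, Lemma \ref{lmin} gives $X_i^\star\hr X_j^\star$. Applying $q$ cannot increase total variation distance, so
\begin{equation}\label{cost}
\tv(X_i,X_i^\star)\leq\int_0^1(\varphi_i-p_i)^+\,dt=u_i(\tau_i)=:A_i.
\end{equation}
The mass added up to time $t$ is $a_i(t)=\int_0^t(p_i-\varphi_i)^+$. It equals $u_i-w_i$ on $[0,\tau_i]$ and $A_i$ on $[\tau_i,1]$. Note also that
\begin{equation}\label{reach}
\tau_j\geq\tau_i\quad\text{and}\quad u_j\geq w_j\geq w_i>0\ \text{ on }[0,\tau_i),\qquad\text{if $j$ is reachable from $i$.}
\end{equation}

It remains to bound $A_i$. Write $\lambda_j=\varphi_j/u_j$ on $(0,\tau_j)$. For $(j,k)\in\cE$ and $t<\tau_j$, define
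\[
\ell_{jk}(t)=\int_0^tu_k(\lambda_k-\lambda_j)^+\,ds=\int_0^t\frac{(\varphi_ku_j-\varphi_ju_k)^+}{u_j}\,ds.
\]
Since $u_j$ is decreasing, Lemma \ref{llift} gives
\begin{equation}\label{edge}
\delta(X_j,X_k)\geq u_j(t)\,\ell_{jk}(t),\qquad t<\tau_j.
\end{equation}
The next lemma is the main step.

\begin{lem}\label{lkey}
\begin{enumerate}[(a)]
\item For $(j,k)\in\cE$, we have $u_j-u_k\leq\ell_{jk}$ on $[0,\tau_j)$.
\item For $i\in V$, we have $a_i\leq L_i:=\sum_{(j,k)\in\cE_i}\ell_{jk}$ on $[0,\tau_i)$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the following fact twice. If $b,c$ are locally absolutely continuous, $b(0)=c(0)$, and $b'\leq c'$ a.e.\ on $\{b>c\}$, then $b\leq c$. Indeed, $(b-c)^+$ is then decreasing.

For part (a), on the set $\{u_j-u_k>\ell_{jk}\}$ we have $u_j>u_k$. Hence, a.e.\ on this set,
\[
(u_j-u_k)'=\lambda_ku_k-\lambda_ju_j\leq u_k(\lambda_k-\lambda_j)\leq\ell_{jk}'.
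\]

For part (b) we use induction on $n_i$. If $n_i=0$, both sides vanish. Otherwise, fix $t\in(0,\tau_i)$ such that $a_i(t)>L_i(t)$ and such that the derivatives of $a_i$ and of the $\ell_{jk}$, $(j,k)\in\cE_i$, equal their integrands at $t$. All functions below are evaluated at $t$. We must show that $a_i'\leq L_i'$, where $a_i'=p_i-\varphi_i$.

For each $j$ reachable from $i$, the ratio $p_j/w_j$ equals either $\varphi_j/w_j$ or $p_l/w_l$ for some edge $(j,l)$. As the graph is finite and acyclic, there is a path $i=j_0,j_1,\dots,j_m=k$ with
\begin{equation}\label{active}
\frac{p_i}{w_i}=\frac{\varphi_k}{w_k}.
\end{equation}
If $m=0$, then $a_i'=0\leq L_i'$. Suppose that $m\geq1$, and put $y=\min_su_{j_s}$. By part (a), the sum of the $\ell$'s along the path is at least $u_i-y$. By acyclicity, no edge of the path belongs to $\cE_k$. Since $\cE_k\subseteq\cE_i$ and $n_k<n_i$, the induction hypothesis yields
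\[
u_i-w_i=a_i>L_i\geq u_i-y+L_k\geq u_i-y+a_k.
\]
Thus $y>w_i+a_k$. Using $w_k\geq w_i$ from (\ref{reach}), we obtain $yw_k\geq w_i(w_k+a_k)=w_iu_k$. By (\ref{active}), this gives $y\lambda_k\geq p_i$. Also $y\lambda_i\leq\varphi_i$, because $y\leq u_i$. Therefore
\[
L_i'\geq\sum_{s=0}^{m-1}y\,(\lambda_{j_{s+1}}-\lambda_{j_s})^+\geq y(\lambda_k-\lambda_i)\geq p_i-\varphi_i=a_i'.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{tdag}]
If $n_i=0$, then $A_i=0$. Let $n_i\geq1$, fix $t<\tau_i$, and evaluate all functions at $t$. Put $y=\min\{u_j:(j,k)\in\cE_i\}$, and choose a path $i=j_0,\dots,j_m$ to a vertex attaining this minimum. An edge leaves $j_m$, so $m+1\leq n_i$. The numbers $x_s=u_{j_s}-y$ are non-negative, with $x_0=u_i-y$ and $x_m=0$. By (\ref{edge}) and both parts of Lemma \ref{lkey},
\begin{align*}
\sum_{(j,k)\in\cE_i}\delta(X_j,X_k)&\geq yL_i+\sum_{(j,k)\in\cE_i}(u_j-y)\ell_{jk}\\
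&\geq y(u_i-w_i)+\sum_{s=0}^{m-1}x_s(x_s-x_{s+1})\\
&=\frac{u_i^2}{2}+\frac12\Bigl(y^2+\sum_{s=0}^{m-1}(x_s-x_{s+1})^2\Bigr)-yw_i.
\end{align*}
The $m+1$ numbers that are squared inside the parentheses have sum $u_i$. By the Cauchy--Schwarz inequality, their squares have sum at least $u_i^2/n_i$. Letting $t\uparrow\tau_i$, so that $w_i\to0$ and $u_i\to A_i$, we find
\begin{equation}\label{Abound}
\sum_{(j,k)\in\cE_i}\delta(X_j,X_k)\geq\frac{n_i+1}{2n_i}\,A_i^2.
\end{equation}
Together with (\ref{cost}), this proves (\ref{dag}). For the graph $0\to1\to\dots\to n$, the variable $X_n^\star$ has the law of $X_n$, and (\ref{chain}) follows by transitivity of $\hr$.

For equality, let $0<\varepsilon\leq1$, $s_j=(n-j)\varepsilon/n$, and let $U$ be uniform on $(0,1)$. Put $X_j=U$ if $U\leq1-s_j$, and $X_j=2$ otherwise. Take as dominating measure Lebesgue measure plus a unit mass at $2$. The integrand defining $\delta(X_j,X_{j+1})$ equals $s_j$ on $(1-s_j,1-s_{j+1})$ and vanishes a.e.\ elsewhere. Hence
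\[
\sum_{j=0}^{n-1}\delta(X_j,X_{j+1})=\frac{\varepsilon}{n}\sum_{j=0}^{n-1}s_j=\frac{n+1}{2n}\,\varepsilon^2,
\]
while $D(X_0,X_n)=\varepsilon$ by (\ref{trivial}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{tpair}]
Apply the construction to a single edge, from $X$ to $Y$, with the notation of Lemma \ref{llift}. The law of $Y$ is unchanged. We drop the index from the objects attached to $X$. Thus $\omega$ is the first zero of $v$, and $\eta=\gamma/v$ on $(0,\omega)$. Set $\eta=0$ on $[\omega,1)$. With $r=w/v$ on $[0,\tau)$ and $r=0$ on $[\tau,1]$, we have
\begin{equation}\label{pairp}
p=\max(\varphi,r\gamma)1_{(0,\tau)}\leq\varphi+\gamma,\qquad a'=(r\gamma-\varphi)^+\leq\gamma\quad\text{a.e.}
\end{equation}

\emph{Step 1: a lower bound for $D$.} Fix a Borel set $B$, and put
\[
C=q^{-1}(B),\qquad\Pi(t)=\exp\Bigl(-\int_t^11_C\,\eta\Bigr),\qquad\Psi=1_{C^c}\,\Pi.
\]
For an atom $y$ of $\mu$, direct integration gives $\exp(-\int_{I_y}\eta)=1-\Lambda(\{y\})$. Outside the intervals $I_y$ we have $v=\bar G\circ q$ a.e., so $q$ maps the remaining part of $\eta\,dt$ to $\Lambda^c$. Hence $\Pi\circ H=\pi_B$. If $t\notin C$, then $(t,H(q(t)))$ is disjoint from $C$, so $\Pi(t)=\pi_B(q(t))$. Therefore $\Psi=\psi_B\circ q$.

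On $[0,\omega)$ the function $\Pi$ is either positive or identically zero. In both cases it is locally absolutely continuous with $\Pi'=1_C\eta\Pi$, and so $(\Pi v)'=-\Psi\gamma$ a.e. Since $v$ vanishes on $[\omega,1]$, we get $\int_t^1\Psi\gamma=\Pi(t)v(t)$ for all $t\in[0,1]$. Taking $t=0$ and $t=H(z)$ gives
\begin{equation}\label{stop}
E\psi_B(Y)=\Pi(0),\qquad E[\psi_B(Y)1_{\{Y>z\}}]=\pi_B(z)\bar G(z)\geq\psi_B(z)\bar G(z).
\end{equation}
Thus $E\psi_B(Y\wedge z)\leq E\psi_B(Y)$ for every $z\in(-\infty,\infty]$.

Now let $X'\hr Y'$. By Lemma \ref{lmin}, $X'$ has the law of $Y'\wedge Z$, with $Z$ independent of $(Y,Y')$. As $0\leq\psi_B\leq1$,
\begin{align*}
E\psi_B(X)&\leq\tv(X,X')+E\psi_B(Y'\wedge Z)\\
&\leq\tv(X,X')+\tv(Y,Y')+E\psi_B(Y\wedge Z),
\end{align*}
and the last term is at most $E\psi_B(Y)$. Together with (\ref{cost}), this shows that
\begin{equation}\label{sandwich}
E\psi_B(X)-E\psi_B(Y)\leq D\leq\tv(X,X^\star)\leq A\qquad\text{for every }B.
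\end{equation}

\emph{Step 2: equality for a suitable $B$.} Let $C_0=\{t:r(t)\gamma(t)>\varphi(t)\}\subseteq(0,\tau)$. We claim that an interval $I_x$ that meets $C_0$, say at $t_0$, is contained in $C_0$. On $I_x\cap(0,\tau)$, (\ref{pairp}) gives
\[
r'=-\frac{(f(x)-rg(x))^+}{v}.
\]
The constant $r(t_0)>0$ solves this locally Lipschitz equation, so $r=r(t_0)$ on $I_x\cap(0,\tau)$. Moreover $g(x)>0$, so $v>0$ on $I_x$. If $\tau$ belonged to $I_x$, we would have $w(\tau)=r(t_0)v(\tau)>0$, which is false. The claim follows.

Take $B=\{x:(H(x^-)+H(x))/2\in C_0\}$. This is a Borel set, and by the claim $C=q^{-1}(B)$ differs from $C_0$ by a countable set. Consequently
\[
(\Pi w)'=\Pi\,(1_Cr\gamma-p)=-\Psi\varphi\quad\text{a.e.\ on }(0,\tau),\qquad\Psi=1\quad\text{a.e.\ on }(\tau,1).
\]
Integrating and using (\ref{stop}), we obtain $E\psi_B(X)=\Pi(0)+u(\tau)=E\psi_B(Y)+A$. For this $B$, all terms in (\ref{sandwich}) are equal. This proves (c) and $D=A$. It also proves (b), since $p\leq\varphi+\gamma$.

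\emph{Step 3: proof of (a).} The inequality $D^2\leq\delta$ is (\ref{Abound}) for a single edge. For the other one, note that $\gamma w\leq pv$, $u-w\leq a$ and $p-\varphi\leq a'$ a.e.\ on $(0,1)$. Also $a'\leq\gamma$ implies $v\leq1-a$. Hence, almost everywhere,
\begin{align*}
\gamma u-\varphi v&=(\gamma w-pv)+\gamma(u-w)+(p-\varphi)v\\
&\leq\gamma a+a'(1-a)=(\gamma-a')a+a'\leq(\gamma-a')A+a'.
\end{align*}
The last expression is non-negative and has integral $(1-A)A+A$. By Lemma \ref{llift}, $\delta\leq2D-D^2$.

Finally, let $0\leq\varepsilon\leq1$ and $0\leq c\leq1-\varepsilon$. Give both $X$ and $Y$ mass $1-\varepsilon-c$ at $0$ and mass $c$ at $2$. Place the remaining mass $\varepsilon$ at $3$ for $X$ and at $1$ for $Y$. Then $D=\varepsilon$ by (\ref{trivial}). The points $1$ and $2$ contribute $\varepsilon(c+\varepsilon)$ and $c\varepsilon$ to the defect, and the other two contribute nothing. So $\delta=\varepsilon^2+2c\varepsilon$, which runs through $[\varepsilon^2,2\varepsilon-\varepsilon^2]$ as $c$ varies.
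\end{proof}

For the reversed hazard rate order, put $\delta_{\mathrm{rh}}(X,Y)=\int(fG-gF)^+d\mu$, and define $D_{\mathrm{rh}}$ as $D$ with $\rh$ in place of $\hr$.

\begin{cor}\label{corh}
For real random variables $X$ and $Y$, we have $\delta_{\mathrm{rh}}(X,Y)=\delta(-Y,-X)$ and $D_{\mathrm{rh}}(X,Y)=D(-Y,-X)$. Consequently:
\begin{enumerate}[(a)]
\item Theorem \ref{tpair}(a) holds for $(D_{\mathrm{rh}},\delta_{\mathrm{rh}})$, and there is $Y^\star$ with $X\rh Y^\star$ and $\tv(Y,Y^\star)=D_{\mathrm{rh}}(X,Y)$.
\item Theorem \ref{tdag} holds for $\rh$, $\delta_{\mathrm{rh}}$ and $D_{\mathrm{rh}}$, with $\cE_i$ and $n_i$ defined by the paths ending at $i$.
\end{enumerate}
\end{cor}

\begin{proof}
Recall that $X\rh Y$ if and only if $-Y\hr-X$ \cite[Theorem 1.3.10]{mustst}. This gives the second identity. After the change of variable $x\mapsto-x$, the integrand of $\delta(-Y,-X)$ is the positive part of $f(x)G(x^-)-g(x)F(x^-)$. This difference equals $f(x)G(x)-g(x)F(x)$, because the two terms $f(x)g(x)\mu(\{x\})$ cancel. Now apply the theorems to the reflected variables, reversing all edges.
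\end{proof}

\begin{rem}
The two variables play different roles in Theorem \ref{tpair}(b). For $0<\varepsilon<1$, let $P(X=2)=\varepsilon=1-P(X=0)$ and $Y=1$, so that $D=\delta=\varepsilon$. If $X\hr Y'$, the defining inequality at the points $1/2$ and $3/2$ forces $P(Y'=1)=0$, and so $\tv(Y,Y')=1$. Thus changing only $X$ is always optimal, whereas changing only $Y$ can cost $1$ for an arbitrarily small defect.
\end{rem}

\begin{example}\label{exsec}
Let $X$ be uniform on $\{1,3,\dots,2n-1\}$, and let $Y$ have the law of $X+1$. The pair is ordered in the usual stochastic order, and $\sup|F-G|=1/n$. Up to a $\mu$-null set, the optimal set in Step 2 consists of the first $n-s$ values of $Y$, for some $0\leq s\leq n$. For a set $B$ of this form, $E\psi_B(Y)=s/n$ and $\psi_B(2k-1)=\min\{1,s/(n-k+1)\}$. Theorem \ref{tpair}(c) gives
\[
D(X,Y)=\max_{0\leq s\leq n}\ \frac sn\sum_{j=s+1}^n\frac1j\ \longrightarrow\ \frac1e\qquad(n\to\infty),
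\]
the limit familiar from the secretary problem. So $F$ and $G$ can be uniformly close while the pair stays far from the hazard rate order.
\end{example}

\section{A quantitative bivariate characterization}\label{sebiv}

For a Borel function $h:\R^2\to\R$, put $\Delta h(x,y)=h(x,y)-h(y,x)$. Let $\mathcal G_{hr}$ be the class of those $h$ for which $\Delta h(\cdot,y)$ is increasing on $[y,\infty)$ for every $y$. For independent $X$ and $Y$, the bivariate characterization of Shanthikumar and Yao \cite{shyabi}, treated for general laws in \cite[Theorem 3.1]{sang}, identifies $X\hr Y$ with the inequalities $E\Delta h(X,Y)\leq0$, $h\in\mathcal G_{hr}$. We measure their failure by
\[
\beta(X,Y)=\sup\{E\Delta h(X,Y):\ h\in\mathcal G_{hr},\ |\Delta h|\leq1\}.
\]
From now on we state results only for $\hr$.

\begin{thm}\label{tbiv}
For independent real random variables $X$ and $Y$,
\[
D^2\leq\delta\leq\beta\leq2D-D^2.
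\]
The last inequality is attained for every value of $D\in[0,1]$.
\end{thm}

\begin{proof}
Let $B=\{g\bar F>f\bar G\}$ and $h(x,y)=1_{\{x>y\}}1_B(y)$. Then $h\in\mathcal G_{hr}$, $|\Delta h|\leq1$ and $E\Delta h(X,Y)=\delta$. So $\delta\leq\beta$.

Now take any $h\in\mathcal G_{hr}$ with $|\Delta h|\leq1$. For finite measures $\nu,\nu'$, write $K(\nu,\nu')=\iint\Delta h(x,y)\,\nu(dx)\,\nu'(dy)$. By antisymmetry, $K(\nu,\nu)=0$. If $x\leq z$, then $\Delta h(x,y)\leq\Delta h(x,y\wedge z)$ for all $y$. Therefore $K(P_{Y\wedge z},P_Y)\leq K(P_{Y\wedge z},P_{Y\wedge z})=0$. By Lemma \ref{lmin}, the variable $X^\star$ of Theorem \ref{tpair}(b) satisfies $K(P_{X^\star},P_Y)\leq0$.

Let $P_{X^\star}-P_X=\alpha-\rho$ be the Jordan decomposition. Both parts have mass $D$, and $\alpha\leq P_Y$ by Theorem \ref{tpair}(b). Using $K(\alpha,\alpha)=0$, we obtain
\[
K(P_X,P_Y)=K(P_{X^\star},P_Y)+K(\rho,P_Y)-K(\alpha,P_Y-\alpha)\leq D+D(1-D).
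\]
The remaining assertions follow from Theorem \ref{tpair}(a).
\end{proof}

\section{Approximate preservation under summation}\label{sesum}

Let $S\subseteq\R$ be a Borel set, and let $(W_\theta)_{\theta\in S}$ be random variables whose laws depend measurably on $\theta$ and satisfy
\begin{equation}\label{family}
W_\theta\hr W_{\theta'},\qquad\theta\leq\theta'.
\end{equation}
For an $S$-valued random variable $\Theta$, denote the corresponding mixture by $W_\Theta$. We use the following known result \cite[Theorem 1.B.14]{shshst}: under (\ref{family}), $\Theta_1\hr\Theta_2$ implies $W_{\Theta_1}\hr W_{\Theta_2}$.

\begin{lem}\label{lmetric}
\begin{enumerate}[(a)]
\item Any real random variables $X,Y,W$ satisfy $D(X,W)\leq D(X,Y)+D(Y,W)$.
\item Under (\ref{family}), any $S$-valued $\Theta_1,\Theta_2$ satisfy $D(W_{\Theta_1},W_{\Theta_2})\leq D(\Theta_1,\Theta_2)$.
\end{enumerate}
\end{lem}

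\begin{proof}
Both parts rest on Theorem \ref{tpair}(b). For (a), choose $Y^\star\hr W$ with $\tv(Y,Y^\star)=D(Y,W)$. Then choose $X^\star\hr Y^\star$ with
\[
\tv(X,X^\star)=D(X,Y^\star)\leq D(X,Y)+\tv(Y,Y^\star).
\]
Since $X^\star\hr W$, the result follows.

For (b), choose $\Theta_1^\star\hr\Theta_2$ at distance $D(\Theta_1,\Theta_2)$ from $\Theta_1$, with law bounded by $P_{\Theta_1}+P_{\Theta_2}$. Then $\Theta_1^\star$ is $S$-valued, $W_{\Theta_1^\star}\hr W_{\Theta_2}$, and $\tv(W_{\Theta_1},W_{\Theta_1^\star})\leq\tv(\Theta_1,\Theta_1^\star)$.
\end{proof}

Let $\Gamma$ be a closed additive subgroup of $\R$. Following \cite[Section 4]{sang}, call $W$ a $\Gamma$-IFR variable if it is $\Gamma$-valued and $W+x\hr W+y$ for all $x\leq y$ in $\Gamma$. This covers variables with increasing failure rate (IFR) when $\Gamma=\R$, and their discrete counterparts when $\Gamma=\mathbb Z$. The class contains $0$. By the mixture result above, it is closed under independent sums \cite[Theorem 4.11]{sang}.

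\begin{thm}\label{tsum}
Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent and $\Gamma$-valued. Assume that all of them, except possibly $X_1$ and $Y_n$, are $\Gamma$-IFR. Then
\[
D\Bigl(\sum_{i=1}^nX_i,\sum_{i=1}^nY_i\Bigr)\leq\sum_{i=1}^nD(X_i,Y_i)\leq\sum_{i=1}^n\sqrt{\delta(X_i,Y_i)}.
\]
\end{thm}

\begin{proof}
The variable $R_k=\sum_{i<k}Y_i+\sum_{i>k}X_i$ is $\Gamma$-IFR. Lemma \ref{lmetric}(b), with $W_\theta=R_k+\theta$, gives $D(R_k+X_k,R_k+Y_k)\leq D(X_k,Y_k)$. Since $R_k+Y_k=R_{k+1}+X_{k+1}$ for $k<n$, the first inequality follows from Lemma \ref{lmetric}(a). The second follows from (\ref{lens}).
\end{proof}

When $X_i\hr Y_i$ for all $i$, this is the preservation result of \cite[Theorem 4.12(a)]{sang} for $\Gamma$-valued summands.

\section{Approximate comparisons of random sums}\label{seran}

Let $(X_i)_{i\geq1}$ and $(Y_i)_{i\geq1}$ be sequences of real random variables, with partial sums $T_n$ and $S_n$, where $T_0=S_0=0$. Let $\mu$ be a $\sigma$-finite measure dominating the laws of all these sums. Define
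\[
J_{nm}=f_{S_m}\bar F_{T_n}-f_{T_n}\bar F_{S_m},\qquad\varepsilon_{nm}=\int(J_{nm}+J_{mn})^+\,d\mu.
\]
Then $\varepsilon_{nn}=2\delta(T_n,S_n)$. For $n<m$, the equality $\varepsilon_{nm}=0$ is the density condition of \cite[Theorem 5.4(a)]{sang}, which simplifies an earlier condition of \cite{shyabi}.

\begin{thm}\label{tran}
Let $N$ and $M$ take values in $\{0,1,\dots\}$ and be independent of the summands. If $S_n\hr S_{n+1}$ for all $n\geq0$, then
\[
D(T_N,S_M)\leq D(N,M)+\Bigl(\frac12\sum_{n,m\geq0}P(N=n)P(N=m)\,\varepsilon_{nm}\Bigr)^{1/2}.
\]
If instead $T_n\hr T_{n+1}$ for all $n\geq0$, the same bound holds with the law of $M$ in the double sum.
\end{thm}

\begin{proof}
Put $c_n=P(N=n)$. Expanding the mixtures and symmetrizing in $n$ and $m$, we have
\[
f_{S_N}\bar F_{T_N}-f_{T_N}\bar F_{S_N}=\frac12\sum_{n,m}c_nc_m(J_{nm}+J_{mn})\qquad\mu\text{ a.e.}
\]
Hence $D(T_N,S_N)^2\leq\delta(T_N,S_N)\leq\frac12\sum_{n,m}c_nc_m\varepsilon_{nm}$ by (\ref{lens}). Lemma \ref{lmetric}(b) gives $D(S_N,S_M)\leq D(N,M)$, and Lemma \ref{lmetric}(a) combines the two bounds. For the second assertion, pass through $T_M$ instead of $S_N$.
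\end{proof}

If $N\hr M$ and the relevant $\varepsilon_{nm}$ vanish, we recover the conclusion $T_N\hr S_M$ of \cite[Corollary 5.5(a)]{sang}. In general, Theorem \ref{tpair}(b) provides a variable that is smaller than $S_M$ in the hazard rate order and lies within the stated total variation distance of $T_N$.

\begin{thebibliography}{99}
\bibitem{alva} \'Alvarez-Esteban, P.C., del Barrio, E., Cuesta-Albertos, J.A. and Matr\'an, C., 2014. A contamination model for approximate stochastic order: extended version. arXiv:1412.1920.
\bibitem{arno} Arnold, S., El Barmi, H., Mukerjee, H. and Ziegel, J., 2024. Estimating several survival functions under uniform stochastic ordering. {\it Stat. Probab. Lett.}, {\bf 208}, 110045.
\bibitem{buca} Bu, L. and Cai, N., 2026. Moment characterizations and nonparametric testing for stochastic orders. arXiv:2612.44373.
\bibitem{dumo} D\"umbgen, L. and M\"osching, A., 2023. On stochastic orders and total positivity. arXiv:2209.07868.
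\bibitem{dyko} Dykstra, R., Kochar, S. and Robertson, T., 1991. Statistical inference for uniform stochastic ordering in several populations. {\it Ann. Statist.}, {\bf 19}, 870--888.
\bibitem{muke} Mukerjee, H., 1996. Estimation of survival functions under uniform stochastic ordering. {\it J. Amer. Statist. Assoc.}, {\bf 91}, 1684--1689.
\bibitem{mustst} M\"uller, A. and Stoyan, D., 2002. {\it Comparison Methods for Stochastic Models and Risks}. Wiley: Chichester.
\bibitem{rosa} Rojo, J. and Samaniego, F.J., 1993. On estimating a survival curve subject to a uniform stochastic ordering constraint. {\it J. Amer. Statist. Assoc.}, {\bf 88}, 566--572.
\bibitem{sang} Sang\"uesa, C., 2026. A new characterization of the hazard rate and reversed hazard rate orders with applications. arXiv:2609.39510.
\bibitem{shshst} Shaked, M. and Shanthikumar, J.G., 2007. {\it Stochastic Orders}. Springer: New York.
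\bibitem{shyabi} Shanthikumar, J.G. and Yao, D.D., 1991. Bivariate characterization of some stochastic order relations. {\it Adv. Appl. Probab.}, {\bf 23}, 642--659.
\bibitem{tang} Tang, C.-F., Wang, D. and Tebbs, J.M., 2017. Nonparametric goodness-of-fit tests for uniform stochastic ordering. {\it Ann. Statist.}, {\bf 45}, 2565--2589.
\end{thebibliography}
\end{document}
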